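\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\DR}{\operatorname{DR}}
\newcommand{\sw}{\operatorname{sw}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AT}{\textsf{AboveThreshold}}

\title{Private Tracking with Few Switches:\\ A Threshold in the Number of Distribution Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

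\begin{document}
\maketitle

\begin{abstract}
Asi, Raman and Saha gave an $\eps$-differentially private algorithm that competes with the best sequence of experts with $S$ switches when the loss distribution shifts $S$ times. Its regret over $T$ rounds is $\tO(\sqrt{ST}+S/\eps)$, and it changes its own expert only $\tO(S)$ times. We determine how far this guarantee extends when the distribution shifts $\Gamma\ge S$ times. The number of switches needed to keep the same regret turns out to be discontinuous in $\Gamma$. Up to polylogarithmic factors, it is $\sqrt{S\Gamma}$ as long as $\Gamma\le S+\eps^2T$. Past this threshold it jumps to $\sqrt{S\Gamma}/\eps$ if $\eps\ge\sqrt{S/T}$, and to at least $\eps T$ otherwise. More generally, we determine the minimax dynamic regret of private learners for every number of shifts and every switching budget, up to polylogarithmic factors in the regret and the budget. The lower bound hides short bursts at random times, and holds for two experts under approximate privacy. The matching algorithms are efficient and satisfy pure privacy.
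\end{abstract}

\section{Introduction}

In prediction with expert advice, a learner picks an expert $J_t\in[N]$ in each of $T$ rounds and then sees a loss vector $\ell_t\in[0,1]^N$. In a changing environment, the usual benchmark is the best sequence of experts with at most $S$ switches~\cite{HW98}. If $L^\star_S$ is the total loss of that sequence, the learner's \emph{dynamic regret} is
\[
\sum_{t=1}^T\ell_t(J_t)-L^\star_S .
\]

Asi, Raman and Saha~\cite{ARS25} initiated the study of this problem under differential privacy. Against a stochastic adversary whose distribution shifts over time, they obtain regret $\tO(R_0)$, where
\[
R_0:=\sqrt{ST}+S/\eps ,
\]
and they show that this is nearly optimal. Their algorithm has a second virtue. It restarts only when the sparse vector technique detects a shift, and between restarts it updates only at doubling times. It therefore switches $\tO(S)$ times, about as often as the comparator. This matters when a change of expert is expensive, as when it means redeploying a model.

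As those authors point out, the parameter $S$ plays two roles in their model: it bounds the switches of the comparator and also the shifts of the distribution. The two need not agree. Data may go through many brief changes, of which only a few are worth following. We give the number of shifts its own name, $\Gamma$, and ask how many switches a private learner needs in order to keep regret $\tO(R_0)$. At $\Gamma=T$ the adversary is oblivious, so the question interpolates between the first two adversaries of~\cite{ARS25}. One might expect the answer to grow gradually along the way. Instead it jumps by a polynomial factor.

\subsection{Our Contributions}

For a learner that may switch $K$ times, define
\begin{equation}\label{eq:phi}
\Phi_1=\frac{\sqrt{S\Gamma}}{\eps},\qquad
\Phi_2=\Big(\frac{ST\sqrt{S\Gamma}}{\eps K}\Big)^{1/2},\qquad
\Phi_3=\Big(\frac{S^2T^2}{\eps K}\Big)^{1/3},\qquad
\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\}.
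\end{equation}
We show that, up to polylogarithmic factors in the regret and in $K$, the minimax dynamic regret is
\begin{equation}\label{eq:rate}
\min\Big\{T,\ \ R_0+\Phi+\frac{ST}{K}\,\one\{K<\sqrt{S\Gamma}\}\Big\}.
\end{equation}

\paragraph{Lower bound.} Theorem~\ref{thm:lower} proves the lower bound in \eqref{eq:rate} for every $(\eps,\delta)$-private learner with $\delta\le 1/(200T)$. The adversary uses its shifts to create short bursts with random signs. A learner profits from a burst only by switching during it. A private learner cannot tell when a burst is under way, so nearly all of its switches are wasted.

\paragraph{Matching algorithms.} Theorem~\ref{thm:upper} attains \eqref{eq:rate} with pure privacy, a hard cap on the number of switches, and $\tO(N)$ time per round. In particular, $\tO(\sqrt{S\Gamma})$ switches, which can be far fewer than one per shift, suffice for regret $\tO(\sqrt{ST}+\sqrt{S\Gamma}/\eps)$. For $\Gamma\le\eps T$ this regret is optimal at that budget. So for such lazy learners, the $S$ in the privacy term of~\cite{ARS25} becomes the geometric mean of its two meanings.

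\paragraph{The threshold.} Corollary~\ref{cor:jump} gives the number of switches needed for regret $\tO(R_0)$; see Table~\ref{tab:jump}. For example, take $S=1$ and $\eps=T^{-1/2}$, so that the target is $\tO(\sqrt T)$. With two shifts, polylogarithmically many switches suffice. With $T^{0.01}$ shifts, $T^{0.005+o(1)}$ switches suffice without privacy, while a private learner needs $T^{0.505-o(1)}$.

\begin{table}[t]
\centering
\caption{Switches needed and sufficient for regret $\tO(R_0)$, when $R_0\ll T$. Polylogarithmic factors are omitted, and $\gg$ means larger by a polylogarithmic factor.}\label{tab:jump}
\vspace{5pt}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
\textbf{Shifts} & \textbf{Privacy} & \textbf{Switches}\\ \hline
$\Gamma=S$ (upper bound from \cite{ARS25}) & any $\eps$ & $S$\\ \hline
$S\le\Gamma\le S+\eps^2T$ & any $\eps$ & $\sqrt{S\Gamma}$\\ \hline
$\Gamma\gg S+\eps^2T$ & $\eps\ge\sqrt{S/T}$ & $\sqrt{S\Gamma}/\eps$\\ \hline
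$\Gamma\gg S+\eps^2T$ & $\eps\le\sqrt{S/T}$ & $\eps T\cdot\min\{\sqrt{\Gamma/S},\ \eps T/S\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Related Works}

\noindent\textbf{Private Prediction with Expert Advice.} Static regret under privacy is studied in~\cite{DNPR10,AS17,AFKT23,AKLT24,LY26}, often by means of algorithms that switch rarely. Asi, Feldman, Koren and Talwar~\cite{AFKT23} add data-independent switches to conceal the real ones, and they ask whether privacy and switching are fundamentally connected. Asi, Koren, Liu and Talwar~\cite{AKLT24} prove a lower bound of order $T^{1/3}/\eps^{2/3}$ for low-switching algorithms that satisfy a further structural condition. Our lower bound assumes only the budget.

Recently, Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFK26} obtained the near-optimal static regret $\tO(\sqrt T+1/\eps)$ against oblivious adversaries. They use few distinct experts but switch freely among them. Their central device is to bet on an expert whose lead crosses a random threshold, and to hedge the bet with a two-expert algorithm. Our Algorithm~\ref{alg:chal} is a version of this device for switching comparators. None of these bounds depends on the number of shifts, and the threshold is not visible when $\Gamma=S$ or $\Gamma=T$.

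\vspace{5pt}
\noindent\textbf{Non-private Learning with Limited Switching.} Lazy algorithms go back to~\cite{BB00,KV05,GVW10}, and Altschuler and Talwar~\cite{AT18} determine the static regret for every budget against oblivious adversaries. Repeating a random loss over a block is the standard hard instance in that line of work; our lower bound makes the blocks sparse and hides their positions. Switching costs with moving comparators are treated in~\cite{DM19,MI26}. Wei, Hong and Lu~\cite{WHL16} bound dynamic regret in terms of the number of shifts, without a budget. We also use the previous loss as a hint, as in optimistic online learning~\cite{CYL12,RS13}.

\section{Preliminaries}

Throughout, $N\ge2$, $1\le S\le\Gamma\le T$, $\Gamma\ge2$, $K>0$ and $0<\eps\le1$, and the learner knows these parameters. The notation $\tO$ hides powers of
\[
n:=\lceil\log_2(8NT)\rceil .
\]
We write $z^+=\max\{z,0\}$, and $\clip_I(z)$ for the point of the interval $I$ nearest to $z$. The \emph{variation} of a sequence $v_0,v_1,\dots$ is $\sum_b|v_b-v_{b-1}|$.

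\subsection{Dynamic Regret with Shifts and Switches}

A \emph{path} is a sequence $a\in[N]^T$. Its loss is $L(a)=\sum_t\ell_t(a_t)$, and $\sw(a)$ is the number of $t$ with $a_{t+1}\ne a_t$. Let $L^\star_k=\min\{L(a):\sw(a)\le k\}$ and $\rho(a)=L(a)-L^\star_S$.

A \emph{$\Gamma$-shifting adversary} fixes distributions $\mathcal D_1,\dots,\mathcal D_T$ on $[0,1]^N$ with $\mathcal D_{t+1}\neq\mathcal D_t$ for at most $\Gamma$ values of $t$. It draws $\ell_t\sim\mathcal D_t$ independently. Point masses are allowed. For an algorithm $\A$ that plays the path $J$, we set
\[
\DR_\A(S,\Gamma)=\sup\E[\rho(J)],
\]
where the supremum is over $\Gamma$-shifting adversaries.

\subsection{Differential Privacy}

\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private if, for any two loss sequences that differ in one round, the laws $P,P'$ of its path satisfy $P(E)\le e^\eps P'(E)+\delta$ for all events $E$. If $\delta=0$, we call it $\eps$-private.
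\end{definition}

The definition in~\cite{ARS25} also allows adaptively generated losses. It is stronger, so our lower bound applies to it. For $\delta=0$ the two definitions agree: the probability of a path against an adaptive adversary equals its probability on the fixed losses that the adversary produces in reply to that path. Hence our algorithms satisfy it too.

We use basic composition and group privacy~\cite{DR14}. The latter says that sequences differing in at most $k$ rounds satisfy $P(E)\le e^{k\eps}P'(E)+ke^{k\eps}\delta$. We also use two standard mechanisms, with a parameter $\eps_0$.

\paragraph{Sparse vector technique.} \AT{} adds $\mathsf{Laplace}(8/\eps_0)$ noise to a threshold $\theta$ and independent $\mathsf{Laplace}(16/\eps_0)$ noise to each query. It halts at the first noisy query that reaches the noisy threshold.

\begin{lemma}[\cite{DR14}, Theorem 3.23, rescaled]\label{lem:svt}
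If every query changes by at most $\Delta$, the probability of each outcome of \AT{} changes by a factor of at most $e^{\eps_0\Delta/4}$.
\end{lemma}

\paragraph{Tree mechanism.} Let $v_0=0$, and let at most $T$ numbers $v_1,v_2,\dots$ arrive online. Apply the binary tree mechanism~\cite{DNPR10,CSS11} to their increments, with $\mathsf{Laplace}(8n/\eps_0)$ noise at each node. As in~\cite{AS17}, pad each release with fresh noise so that it contains exactly $n$ noise terms. Each increment lies in at most $n$ nodes, which gives the following.

\begin{lemma}\label{lem:tree}
At step $b$ the mechanism releases $v_b+Z_b$. The noise does not depend on $v$, and each $Z_b$ is a sum of $n$ independent $\mathsf{Laplace}(8n/\eps_0)$ variables. If $v-v'$ has variation at most $8$, the laws of the releases for $v$ and $v'$ are within a factor $e^{\eps_0}$.
\end{lemma}

\section{Lower Bounds for Shifting Stochastic Adversaries}

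\begin{theorem}[Lower bound with a switching budget]\label{thm:lower}
There is a universal $c>0$ such that the following holds. Let $\A$ be $(\eps,\delta)$-differentially private with $\delta\le1/(200T)$. Suppose that $\A$ makes at most $K$ switches in expectation against every $\Gamma$-shifting adversary. Then
\[
\DR_\A(S,\Gamma)\ \ge\ c\,\min\Big\{T,\ \ R_0+\Phi+\frac{ST}{K}\,\one\{K\le\sqrt{S\Gamma}/30\}\Big\}.
\]
\end{theorem}

The hard losses are $\ell_t(1)=(1-x_t)/2$ with $x_t\in\{-1,0,1\}$, and $\ell_t(j)=1/2$ for $j\ge2$. The \emph{profit} of a path $a$ is $\sum_tx_t\one\{a_t=1\}$. Regret is half the difference between the comparator's profit and the learner's.

Take positive integers $G,w,h$ with $Gwh\le T$. Divide the first $Gwh$ rounds into $G$ \emph{groups}, and each group into $w$ \emph{slots} of $h$ consecutive rounds. Independently in each group, choose a uniform slot and a uniform sign $\xi\in\{\pm1\}$, and set $x_t=\xi$ on that slot. All other $x_t$ are zero. We call this the \emph{burst distribution}. Each realization is a fixed sequence with at most $2G$ shifts.

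We need one lemma for the comparator and one for the learner.

\begin{lemma}\label{lem:comp}
If $G\ge S$, the best path with at most $S$ switches has expected profit at least $h\sqrt{SG}/4$.
\end{lemma}

\begin{lemma}\label{lem:learn}
Let $2G\le\Gamma$, and let $\A$ be as in Theorem~\ref{thm:lower}. Its expected profit is at most $hK$. If $\eps h\le1/2$, it is also at most
\[
4\eps h^2\min\{G,\ K/w\}+h/16 .
\]
\end{lemma}

Thus privacy reduces the value of a switch twice. A factor $\eps h$ is lost because the sign of the burst is hidden, and a factor $1/w$ because its position is hidden.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replace $S$ by $\min\{S,\lfloor\Gamma/2\rfloor\}\ge S/3$ and $\Gamma$ by $2\lfloor\Gamma/2\rfloor\ge2\Gamma/3$. This does not increase the regret, and it changes $R_0$, $\Phi$ and $ST/K$ by constant factors. We may therefore assume that $\Gamma$ is even and $\Gamma\ge2S$, provided we prove the bound with $12$ in place of $30$.

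For $G=T$ and $w=h=1$ the losses are i.i.d., and every learner has expected profit zero. Lemma~\ref{lem:comp} then gives $\DR_\A\ge\sqrt{ST}/8$. It remains to show that $\DR_\A\ge R/32$ for every $R\in[\sqrt{ST},T]$ that satisfies one of
\[
\text{(i) } R\le\frac{ST}{12K}\text{ and }K\le\frac{\sqrt{S\Gamma}}{12},\qquad
\text{(ii) } R\le\frac{S}{64\eps},\qquad
\text{(iii) } R\le\frac{\Phi}{16}.
\]
Given $R$, set
\[
G=\min\Big\{\frac\Gamma2,\Big\lfloor\frac{ST^2}{R^2}\Big\rfloor\Big\},\qquad g=\sqrt{SG},\qquad h=\Big\lfloor\frac Rg\Big\rfloor,\qquad w=\Big\lfloor\frac T{Gh}\Big\rfloor .
\]
Then $G\ge S$ and $g\le\sqrt{ST}\le R$, so $h\ge1$ and $hg\ge R/2$. Also $Gh\le R\sqrt{G/S}\le T$, so $w\ge\max\{1,T/(2Gh)\}$. Finally,
\begin{equation}\label{eq:g}
g\ \ge\ \tfrac1{\sqrt2}\min\{\sqrt{S\Gamma},\ ST/R\}.
\end{equation}
It suffices to bound the learner's expected profit by $hg/8$. Indeed, by Lemma~\ref{lem:comp} the average regret over the burst distribution is then at least $hg/16\ge R/32$, and some realization attains the average.

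If $K\le g/8$, the first bound of Lemma~\ref{lem:learn} is enough. By \eqref{eq:g}, this covers case (i). So assume $K>g/8$. We claim that in cases (ii) and (iii),
\begin{equation}\label{eq:cond}
\eps h\le\frac12\qquad\text{and}\qquad\frac{\eps R}{S}\min\Big\{1,\frac{2hK}{T}\Big\}\le\frac1{64}.
\end{equation}
Since $Gh\le Rg/S$, the second bound of Lemma~\ref{lem:learn} is then at most
\[
4\eps h^2G\min\Big\{1,\frac{2hK}T\Big\}+\frac h{16}\ \le\ \frac{hg}{16}+\frac h{16}\ \le\ \frac{hg}8 .
\]

In case (ii), both parts of \eqref{eq:cond} follow from $h\le R/S\le1/(64\eps)$. In case (iii), $h\le R/g$ and \eqref{eq:g} give
\begin{equation}\label{eq:iii}
\frac{2\eps RhK}{ST}\ \le\ 2\sqrt2\,\max\Big\{\Big(\frac R{\Phi_2}\Big)^2,\Big(\frac R{\Phi_3}\Big)^3\Big\}\ \le\ \frac1{64},
\end{equation}
which is the second part. For the first part, if $G=\Gamma/2$ then $\eps h\le\sqrt2R/\Phi_1\le1/2$. Otherwise $g\ge ST/(\sqrt2R)$, and $K>g/8$ together with \eqref{eq:iii} gives
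\[
\eps h\le\frac{8\eps hK}{g}\le\frac{8\sqrt2\,\eps RhK}{ST}\le\frac12 .\qedhere
\]
\end{proof}

We now prove the two lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Split the groups into $S$ consecutive runs of at least $G/(2S)$ groups each. On each run, play expert 1 if the signs have a positive sum, and expert 2 otherwise. By Khintchine's inequality, the positive part of a sum of $m$ uniform signs has mean at least $\sqrt{m/8}$. The expected profit is therefore at least $Sh\sqrt{G/(16S)}=h\sqrt{SG}/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
Let $p_t=\one\{J_t=1\}$. For a slot $I$ with first round $t_I$, let
\[
F_I=\sum_{t\in I}(p_t-p_{t_I}),
\]
and let $E_I$ be the event that $J$ is not constant on $I$. Then $|F_I|\le h\one\{E_I\}$. The expected number of slots for which $E_I$ occurs is at most $\min\{Gw,K\}$.

A burst $(I,\xi)$ contributes $\xi hp_{t_I}+\xi F_I$ to the profit. Given $I$, the play $p_{t_I}$ is made before $\xi$ is revealed, so the first term has mean zero. Bounding the second term by $h\one\{E_I\}$ gives the bound $hK$.

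Now let $\eps h\le1/2$. Fix a group, and condition on the bursts in all other groups. Let $P_{I,\xi}$ be the law of $J$ when this group's burst is $(I,\xi)$, and let $\bar P$ be the average of these $2w$ laws. Any two of the underlying loss sequences differ in at most $2h$ rounds. Applying group privacy in both directions and averaging, we get for every event $E$ that
\[
|P_{I,\xi}(E)-\bar P(E)|\ \le\ 4\eps h\,\bar P(E)+6h\delta .
\]
Integrating this over the events $\{F_I>z\}$ and $\{-F_I>z\}$ for $z\in[0,h]$ gives
\[
\big|\E_{P_{I,\xi}}F_I-\E_{\bar P}F_I\big|\ \le\ 4\eps h^2\,\bar P(E_I)+12h^2\delta .
\]
Since $\sum_\xi\xi\,\E_{\bar P}F_I=0$, the expected profit from this group is
\[
\frac1{2w}\sum_{I,\xi}\xi\,\E_{P_{I,\xi}}F_I\ \le\ \frac{4\eps h^2}{w}\sum_I\bar P(E_I)+12h^2\delta .
\]
Here $\bar P$ is the true conditional law of $J$. Removing the conditioning and summing over groups gives $4\eps h^2\min\{G,K/w\}+12Gh^2\delta$. The last term is at most $12Th\delta\le h/16$.
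\end{proof}

\paragraph{A conflicting claim.} For $S=1$, $\Gamma=T$ and $\eps=T^{-1/4}$, Theorem~\ref{thm:lower} says that regret $\tO(\sqrt T)$ requires $T^{3/4-o(1)}$ switches. This conflicts with the guarantee stated for the lazy algorithm of~\cite{AKLT24}, which~\cite{ARS25} use against oblivious adversaries. The discrepancy traces to the batching step in the arXiv version of~\cite{AKLT24}, where batches of length $B$ are said to add $O(TB^2\eta^2)$ to the regret at learning rate $\eta$. For $\eta=T^{-1/2}$ and $B=T^{1/4}$ this would give regret $O(\sqrt T)$. However, one random sign per batch forces regret $\Omega(\sqrt{BT})$ on any learner that is constant on fixed batches. We do not use that result.

\section{Upper Bounds for Shifting Stochastic Adversaries}

\begin{theorem}[Upper bound with a switching budget]\label{thm:upper}
There is an $\eps$-private algorithm $\A$ that never makes more than $\tO(K)$ switches, runs in time $\tO(N)$ per round, and has
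\[
\DR_\A(S,\Gamma)=\tO\Big(R_0+\Phi+\frac{ST}K\,\one\{K<\sqrt{S\Gamma}\}\Big).
\]
\end{theorem}

We use two algorithms, each with this running time. The first updates on a fixed clock, and the second on a clock driven by the sparse vector technique.

\begin{proposition}\label{prop:fixed}
If $K\ge S$ and $\eps\ge1/T$, there is an $\eps$-private $\A$ with at most $\tO(K)$ switches and $\DR_\A(S,\Gamma)=\tO(R_0+ST/K+\min\{\Phi_2,\Phi_3\})$.
\end{proposition}

\begin{proposition}\label{prop:svt}
There is an $\eps$-private $\A$ with at most $\tO(\sqrt{S\Gamma})$ switches and $\DR_\A(S,\Gamma)=\tO(\sqrt{ST}+\Phi_1)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $K<S$ or $\eps<1/T$, the claimed bound is at least $T$, and a constant path attains it. Otherwise let $U=ST/K$, so that $\Phi_2^2=\Phi_1U$ and $\Phi_3^3=(K/\eps)U^2$.

If $K<\sqrt{S\Gamma}$, Proposition~\ref{prop:fixed} suffices, because $\Phi_2\le\Phi_1+U$ implies $\min\{\Phi_2,\Phi_3\}\le\Phi+U$.

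If $K\ge\sqrt{S\Gamma}$, then $\Phi_3^3\ge\Phi_1U^2$. When $U\le\Phi_1$, it follows that $\Phi=\min\{\Phi_2,\Phi_3\}\ge U$, and we use Proposition~\ref{prop:fixed}. When $U>\Phi_1$, it follows that $\Phi=\Phi_1$, and we use Proposition~\ref{prop:svt}.
\end{proof}

The two theorems together give Table~\ref{tab:jump}.

\begin{corollary}[The threshold]\label{cor:jump}
There is a universal $C$ such that the following holds for all $\kappa\ge1$ with $C\kappa R_0\le T$. Define
\[
K^\star=\begin{cases}
\sqrt{S\Gamma}&\text{if }\ \Gamma\le S+\eps^2T,\\[4pt]
\displaystyle\min\Big\{\frac{ST\sqrt{S\Gamma}}{\eps R_0^2},\ \frac{S^2T^2}{\eps R_0^3}\Big\}&\text{if }\ \Gamma\ge(C\kappa)^2(S+\eps^2T).
\end{cases}
\]
In either case, an $\eps$-private algorithm attains regret $\tO(R_0)$ with $\tO(K^\star)$ switches. Conversely, any algorithm as in Theorem~\ref{thm:lower} with regret at most $\kappa R_0$ has $K=\Omega(K^\star/\kappa^3)$.
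\end{corollary}

\begin{proof}
Take $C=2/\min\{c,1\}$. Then $\kappa R_0<cT$, so for an algorithm with regret at most $\kappa R_0$, the sum in Theorem~\ref{thm:lower} is at most $\kappa R_0/c$.

In the first case $\Phi_1\le R_0$, so Proposition~\ref{prop:svt} gives the algorithm. Conversely, either $K>\sqrt{S\Gamma}/30$ or $K\ge cST/(\kappa R_0)$. Since $\sqrt{S\Gamma}\le\eps R_0\le\eps T$, we have $ST/R_0\ge\frac12\min\{\sqrt{ST},\eps T\}\ge\frac12\sqrt{S\Gamma}$.

In the second case $\Phi_1\ge C\kappa R_0/\sqrt2>\kappa R_0/c$. Hence $\min\{\Phi_2,\Phi_3\}\le\kappa R_0/c$, which rearranges to $K=\Omega(K^\star/\kappa^3)$. At $K=K^\star$ we have $\min\{\Phi_2,\Phi_3\}\le R_0$ and
\[
ST/K^\star=R_0\max\{R_0/\Phi_1,\ \eps R_0^2/(ST)\}=O(R_0),
\]
so Theorem~\ref{thm:upper} gives the algorithm.
\end{proof}

\subsection{Challenging and Merging Paths}

Both algorithms improve a path in layers. Given a path $a$, a layer builds a \emph{challenger} $a'$ that beats $a$ on a few intervals, and then \emph{merges} $a$ with $a'$. From now on write $x_t=\ell_t(a_t)-\ell_t(a'_t)\in[-1,1]$ and
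\[
\gain(a,a')=\max\Big\{\sum_{t\in\mathcal U}x_t:\ \mathcal U\text{ is a union of at most $S$ intervals}\Big\}\ \ge 0 .
\]
We fix
\[
\gamma=2^{-14}n^{-10},\qquad Q=\frac{2n}\gamma,\qquad\eps_0=\frac\eps{3Q},\qquad\beta=(QT)^{-3},\qquad\sigma_0=\frac{32n^2}{\eps_0}\ln\frac{2nNT}\beta=\tO(1/\eps).
\]
Call a run of \AT{} \emph{accurate} if all its noise variables are at most $\sigma_0/2$ in absolute value. An accurate run passes only queries that are at most $\theta+\sigma_0$, and halts only on a query that is at least $\theta-\sigma_0$. By the Laplace tail bound, a run with at most $NT$ queries is accurate with probability at least $1-\beta$. Likewise $\Pr[|Z_b|>\sigma_0]\le\beta$ in Lemma~\ref{lem:tree}.

The \emph{layered algorithm} starts from the constant path $a^0\equiv1$. For $i=1,\dots,Q$, it lets $a^i$ be the merge of $a^{i-1}$ with a challenger of $a^{i-1}$, using fresh randomness. It plays $a^Q$. All layers run online together, since round $t$ of a layer needs only past losses and the first $t$ entries of the path below it.

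\begin{algorithm}[t]
\caption{Challenger}\label{alg:chal}
\begin{algorithmic}[1]
\REQUIRE Path $a$, number of switches $S$, integer period $h\le\sigma_0$
\STATE Draw independently and uniformly $k\in\{0,\dots,n-1\}$, $d\in\{2^1,\dots,2^n\}$, $m\in[n^2]$ and $r_1,r_2\in\{2^{-1},\dots,2^{-n}\}$. Set $\theta=(2m-1)d$.
\STATE Cut the rounds into consecutive blocks of length $2^k$. \emph{Watch} each block independently with probability $r_1$. In each watched block, \emph{sample} each expert independently with probability $r_2$.
\STATE In each watched block $I$, start a new \AT{} with threshold $\theta$. After each round $t\in I$, query the lead $u_t(j)=\sum_{s\in I,\,s\le t}(\ell_s(a_s)-\ell_s(j))$ of every sampled expert $j$.
\STATE If the run halts on $j$, \emph{nominate} $j$, unless $S$ nominations have already been made.
\STATE The output $a'$ starts at expert 1. After each round divisible by $h$, it moves to the latest nominee, if there is one.
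\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Merge}\label{alg:merge}
\begin{algorithmic}[1]
\REQUIRE Paths $a,a'$, width $W$, consecutive batches $I_b=(t_{b-1},t_b]$ with $t_0=0$, hints $m_b$
\STATE Maintain the walk $y_0=0$, $\ y_t=\clip_{[-4W,4W]}(y_{t-1}+x_t)$.
\STATE At the start of batch $b$, pass $v_b=y_{t_{b-1}}+m_b$ to the tree mechanism. Set $\pi_b=F(v_b+Z_b)$, where $F(z)=\clip_{[0,1]}(\frac12+\frac z{2W})$.
\STATE Draw $p_1\sim\mathsf{Bernoulli}(\pi_1)$. For $b>1$, keep $p_b=p_{b-1}$, with two exceptions. If $\pi_b>\pi_{b-1}$, move from 0 to 1 with probability $\frac{\pi_b-\pi_{b-1}}{1-\pi_{b-1}}$. If $\pi_b<\pi_{b-1}$, move from 1 to 0 with probability $\frac{\pi_{b-1}-\pi_b}{\pi_{b-1}}$.
\STATE On $I_b$, the output $e$ follows $a'$ if $p_b=1$ and follows $a$ otherwise.
\end{algorithmic}
\end{algorithm}

The challenger exposes a polylogarithmic fraction of the regret of $a$.

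\begin{lemma}\label{lem:chal}
For every fixed path $a$, Algorithm~\ref{alg:chal} is $\eps_0$-private and has $\sw(a')\le S$. For every fixed loss sequence, $\E[\gain(a,a')]\ge\gamma\rho(a)-S\sigma_0$.
\end{lemma}

The merge collects this gain. Let $X_b=\sum_{t\in I_b}x_t$, and call batch $b$ \emph{interior} if $|y_t|<4W$ for all $t\in I_b$.

\begin{lemma}\label{lem:merge}
Fix the losses, the paths $a,a'$, a partition into at most $M$ batches, and the hints. Suppose that $\sigma_0\le\sigma\le W$, and that $|m_b|\le\sigma$ and $|y_t-y_{t_{b-1}}|\le\sigma$ for all $b$ and all $t\in I_b$. Then Algorithm~\ref{alg:merge} satisfies
\[
\E[L(e)]\le L(a)-\gain(a,a')+12SW+\frac1{4W}\sum_{b\ \mathrm{interior}}(X_b-m_b)^2+1 .
\]
With probability at least $1-2T\beta$, the bit $p_b$ changes at most $\tO(1+M\sigma/W)$ times.
\end{lemma}

For privacy, we need that one round has a bounded total effect on the walk.

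\begin{lemma}\label{lem:walk}
Fix $a,a'$. If $y,y'$ are the walks for two loss sequences that differ in one round, then $y-y'$ has variation at most $4$.
\end{lemma}

We prove these lemmas in Section~\ref{sec:lemmas}, after deriving the propositions from them. Two remarks apply to both derivations.

First, $\sw(e)$ is at most $\sw(a)+\sw(a')$ plus the number of changes of $p_b$.

Second, it suffices to bound the number of switches with probability $1-O(1/T)$. The algorithm can freeze its expert once it reaches the bound. This is post-processing, and it adds $O(1)$ to the expected regret.

\subsection{A Fixed Clock}

Here each batch is predicted from the previous one, so that batching is expensive only near a shift.

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $A=T/(\eps K)$ and
\[
W=\max\Big\{\sigma_0,\ \sqrt{T/S},\ T/K,\ \min\{\Phi_2,\Phi_3\}/S\Big\},\qquad h=\lceil A/W\rceil .
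\]
Then $h\le\lceil1/\eps\rceil\le\min\{\sigma_0,T\}$. Run the layered algorithm with period $h$ and with $M=\lceil T/h\rceil$ batches of length $h$, the last possibly shorter. Every path is constant on every batch.

Let $g_b=\sum_{t\in I_b}\ell_t$ and $g_0=0$. If $a$ and $a'$ play $j$ and $j'$ on $I_b$, use the hint $m_b=g_{b-1}(j)-g_{b-1}(j')$. The hypotheses of Lemma~\ref{lem:merge} hold with $\sigma=\sigma_0$.

\emph{Privacy.} Given $a$ and $a'$, changing one round changes at most one hint, by at most $2$. By Lemma~\ref{lem:walk}, the change in $(v_b)$ has variation at most $8$, so the merge is $\eps_0$-private by Lemma~\ref{lem:tree}. Composing $Q$ challengers and $Q$ merges gives $\eps$-privacy.

\emph{Switches.} We have $M\sigma_0/W=\tO(T/(\eps hW))=\tO(K)$ and $S\le K$. By Lemma~\ref{lem:merge} and a union bound, $\sw(a^Q)=\tO(K)$ with probability at least $1-1/T$.

\emph{Regret.} Let $V=\sum_b\|g_b-g_{b-1}\|_\infty^2$, so that $\sum_b(X_b-m_b)^2\le4V$ in every layer. For fixed losses, Lemmas~\ref{lem:chal} and~\ref{lem:merge} give
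\[
\E\rho(a^i)\le(1-\gamma)\,\E\rho(a^{i-1})+14SW+V/W .
\]
Since $\rho(a^0)\le T$ and $(1-\gamma)^QT\le1$, we obtain $\E\rho(a^Q)=\tO(SW+V/W)$.

Now take the expectation over the losses. Call $b$ exceptional if it is the first or last batch, or if a shift occurs within $I_{b-1}\cup I_b$. There are at most $\min\{2\Gamma+2,M\}$ exceptional batches, and each contributes at most $h^2$ to $V$. For any other batch, each coordinate of $g_b-g_{b-1}$ is a sum of $h$ independent centered variables in $[-1,1]$. Hoeffding's inequality and a union bound then give $\E\|g_b-g_{b-1}\|_\infty^2=O(hn)$. Therefore
\[
\E V=O\big(Tn+\min\{\Gamma h^2,Th\}\big).
\]
We have $T/W\le SW$, which also handles the second term if $h=1$. If $h>1$, then $h\le2A/W$ and
\[
\frac{\min\{\Gamma h^2,Th\}}W\le4\min\Big\{\frac{\Gamma A^2}{W^3},\frac{TA}{W^2}\Big\}
=4SW\min\Big\{\Big(\frac{\Phi_2}{SW}\Big)^4,\Big(\frac{\Phi_3}{SW}\Big)^3\Big\}\le4SW .
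\]
The regret is thus $\tO(SW)$, which is the claimed bound.
\end{proof}

\subsection{An SVT-based Clock}

We now end a batch only when the walk has moved by a detectable amount, in the manner of the private partitions of~\cite{DNRR15}. To limit the number of batches, that amount doubles from time to time. Large batches cause extra regret, but they occur only when paths with more switches do much better than the comparator. We recover the extra regret by occasionally following such a path.

Let $M=(2^{11}/\gamma)^2\,\Gamma$ and $\Gamma'=5QnM$. Both are $\tO(\Gamma)$, and neither depends on $S$ or $\eps$. Let $\mathcal B_S$ be the layered algorithm with period $h=1$ that merges using Algorithm~\ref{alg:stages}.

\begin{algorithm}[t]
\caption{Merge with an SVT-based clock}\label{alg:stages}
\begin{algorithmic}[1]
\FOR{stages $\lambda=\sigma_0,2\sigma_0,\dots,2^{n-1}\sigma_0$, while rounds remain}
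\STATE Start a new copy of Algorithm~\ref{alg:merge} with $W=4\lambda\sqrt{M/S}$ and all hints zero.
\STATE In each batch $b$, run a new \AT{} with threshold $2\lambda$. After each round $t$, query $|y_t-y_{t_{b-1}}|$. End the batch when the run halts.
\STATE End the stage after $M$ batches.
\ENDFOR
\STATE Follow $a$ in any remaining rounds.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:slow}
Let $q=\sqrt{S/\Gamma}$. The algorithm $\mathcal B_S$ is $\eps$-private and never makes more than $\Gamma'$ switches. On every fixed loss sequence, it makes $\tO(\sqrt{S\Gamma})$ switches with probability at least $1-1/T$, and
\[
\E[L(a^Q)]\le L^\star_S+q\,(L^\star_S-L^\star_{\Gamma'})+\tO(\sqrt{S\Gamma}/\eps).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:svt}]
Run $\mathcal B_S$ and $\mathcal B_\Gamma$ side by side, each with privacy parameter $\eps/2$. Cut time at the switches of $\mathcal B_\Gamma$. On each piece, independently, follow $\mathcal B_\Gamma$ with probability $q=\sqrt{S/\Gamma}$, and follow $\mathcal B_S$ otherwise. The result is $\eps$-private.

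There are at most $\Gamma'+1$ pieces. By a Chernoff bound, $\tO(q\Gamma)=\tO(\sqrt{S\Gamma})$ of them are chosen, with probability at least $1-1/T$. Each chosen piece adds at most two switches to those of $\mathcal B_S$.

Fix the losses, and let $\Lambda=L^\star_S-L^\star_{\Gamma'}\ge0$ and $\Lambda'=L^\star_\Gamma-L^\star_{\Gamma'}\ge0$. By Lemma~\ref{lem:slow}, the expected losses of $\mathcal B_S$ and $\mathcal B_\Gamma$ exceed $L^\star_S$ by at most
\[
q\Lambda+\tO(\Phi_1)\qquad\text{and}\qquad2\Lambda'-\Lambda+\tO(\Gamma/\eps),
\]
respectively. When we average with weights $1-q$ and $q$, the coefficient of $\Lambda$ is $-q^2\le0$. The expected regret is therefore at most $2q\Lambda'+\tO(\Phi_1)$.

It remains to bound $\E\Lambda'$. Let $\mu=\sum_t\min_j\E\ell_t(j)$. Some path with at most $\Gamma$ switches has mean loss $\mu$, so $\E L^\star_\Gamma\le\mu$. Every path has mean loss at least $\mu$, and at most $(NT)^{\Gamma'+1}$ paths have at most $\Gamma'$ switches. Hoeffding's maximal inequality gives $\E L^\star_{\Gamma'}\ge\mu-O(\sqrt{T\Gamma'n})$. Hence $q\,\E\Lambda'=\tO(\sqrt{ST})$.
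\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
\emph{Privacy.} Fix $a,a'$ and a possible partition into batches. This fixes the stages, and a changed round affects the walk of one stage only. The probability of the partition is a product of \AT{} outcome probabilities, one per batch. The queries in batch $b$ change by at most the variation $\Delta_b$ of $y-y'$ over that batch, and $\sum_b\Delta_b\le4$ by Lemma~\ref{lem:walk}. By Lemma~\ref{lem:svt}, the partition is $\eps_0$-private. Given the partition, the releases are $\eps_0$-private by Lemma~\ref{lem:tree}. With the challenger, each layer costs $3\eps_0$, for a total of $\eps$.

\emph{Switches.} A layer adds at most $S+nM$ switches. Hence every $a^i$ has at most $2QnM\le\Gamma'-3M$ switches.

Suppose that all runs of \AT{} in a merge are accurate, which fails with probability at most $T\beta$. Within a batch, the walk then stays within $2\lambda+\sigma_0+1\le4\lambda$ of its initial value, and a completed batch moves it by at least $\lambda$. In particular, the stage with $\lambda=2^{n-1}\sigma_0>T$ is never completed.

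The partition is independent of the randomness of Algorithm~\ref{alg:merge}. We may therefore condition on it and apply Lemma~\ref{lem:merge} to each stage with $\sigma=4\lambda$. Since $M\sigma/W=\sqrt{SM}$, a union bound over stages and layers gives the claimed number of switches.

\emph{Regret.} Consider one merge, still assuming accuracy. Interior batches have $|X_b|\le\sigma$, so the error terms of Lemma~\ref{lem:merge} in one stage sum to at most
\[
12SW+\frac{M\sigma^2}{4W}+1\le56\lambda\sqrt{SM}.
\]
The gains within the stages sum to at least $\gain(a,a')$. If $\bar\lambda$ is the last value of $\lambda$ used, it follows that
\begin{equation}\label{eq:stages}
\E[L(e)\mid\text{partition}]\le L(a)-\gain(a,a')+112\bar\lambda\sqrt{SM}.
\end{equation}

To bound $\bar\lambda$, consider a completed stage. The displacements of the walk over its batches have absolute values summing to at least $M\lambda$. Their signed sum is at least $-4W\ge-M\lambda/2$. So the positive displacements sum to at least $M\lambda/4$.

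In a batch with positive displacement, take the rounds after the last visit to $-4W$, or the whole batch if there is no such visit. Clipping never raises the walk in these rounds, so $\sum x_t$ over them is at least the displacement. Consider the path that follows $a'$ on these intervals and $a$ elsewhere. It has loss at most $L(a)-M\lambda/4$ and at most $\sw(a)+S+2M\le\Gamma'$ switches. Thus $\lambda\le4(L(a)-L^\star_{\Gamma'})/M$. Since also $L(a)\ge L^\star_{\Gamma'}$, we conclude that
\[
\bar\lambda\le\sigma_0+8\,(L(a)-L^\star_{\Gamma'})/M .
\]

Substitute this into \eqref{eq:stages}, noting that $896\sqrt{S/M}\le q\gamma/2$. Inaccurate runs add at most $T\cdot T\beta\le1$ in expectation. Write $L(a)-L^\star_{\Gamma'}=\rho(a)+\Lambda$ with $\Lambda=L^\star_S-L^\star_{\Gamma'}\ge0$. Lemma~\ref{lem:chal} now gives
\[
\E\rho(a^i)\le\Big(1-\gamma+\frac{q\gamma}2\Big)\E\rho(a^{i-1})+\frac{q\gamma}2\Lambda+\tO(\sqrt{S\Gamma}/\eps).
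\]
The first coefficient is at most $1-\gamma/2$, and $(1-\gamma/2)^QT\le1$. Unrolling the recursion gives $\E\rho(a^Q)\le q\Lambda+\tO(\sqrt{S\Gamma}/\eps)$.
\end{proof}

\subsection{Proofs for Challenging and Merging}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:chal}]
A changed round affects the queries of one block, each by at most $2$, so privacy follows from Lemma~\ref{lem:svt}. The cap on nominations gives $\sw(a')\le S$. For the gain, write $\rho=\rho(a)$. We may assume $\rho\ge64n^4S\sigma_0$, since otherwise $\gamma\rho\le S\sigma_0$.

For a block $I$ of any of the $n$ lengths, let $D_{I,j}=\max_{t\in I}u_t(j)$ and $D_I=\max_jD_{I,j}^+$. These numbers are not random.

\emph{Step 1: a block length.} The best comparator has at most $S+1$ constant segments. Each is a disjoint union of blocks, with at most two of each length. Hence $\rho$ is at most a sum of values $D_I$ over at most $4S$ blocks of each length. Let $D^{k,s}$ be the $s$-th largest $D_I$ among the blocks for length $2^k$, or zero if there are fewer than $s$. Then
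\[
\rho\le4\sum_{k<n}\sum_{s\le S}D^{k,s}.
\]
Since $\sum_{s\le S}1/s\le n$, there are $k$ and $s\le S$ with $D^{k,s}\ge D:=\rho/(4n^2s)$. From now on we consider only this $k$. Choose the allowed $d$ with $D/(4n^2)<d\le D/(2n^2)$. Our assumption on $\rho$ gives $d\ge4\sigma_0$.

\emph{Step 2: a band of thresholds.} For $0\le i\le n$, let $B_i$ count the blocks with $D_I\ge2ind$. We have $B_0<2^n$ and $B_n\ge s\ge1$. So some $i\in[n]$ has $B_i\ge B/2$, where $B:=B_{i-1}\ge s$. Call the blocks counted by $B_i$ \emph{tall}. Choose the allowed $r_1$ with $s/(4B)<r_1\le s/(2B)$.

\emph{Step 3: a threshold for each tall block.} Fix a tall $I$, and let $c_m$ count the experts with $D_{I,j}\ge2md$. We have $c_{(i-1)n}<2^n$ and $c_{in}\ge1$. So some $m\in((i-1)n,in]$ has $c_m\ge c_{m-1}/2>0$. Choose the allowed $r_2$ with $1/(4c_{m-1})<r_2\le1/(2c_{m-1})$.

The algorithm draws these values of $k,d,m,r_1,r_2$ with probability $n^{-6}$. It then watches $I$ with probability $r_1$. Given this, consider the following three events, whose probability bounds multiply.
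\begin{enumerate}
\item Exactly one expert $j$ with $D_{I,j}\ge\theta-d$ is sampled in $I$, and it has $D_{I,j}\ge\theta+d$. This has probability at least $c_mr_2(1-c_{m-1}r_2)\ge1/16$.
\item Fewer than $s$ of the other blocks counted by $B$ are watched. By Markov's inequality, this has probability at least $1/2$, independently of the first event.
\item All runs of \AT{} are accurate. Given all other choices, this has probability at least $1-T\beta\ge1/2$.
\end{enumerate}
If all of this happens, call $I$ \emph{successful}.

\emph{Step 4: the gain.} Let $I$ be successful. Since $\theta-\sigma_0\ge2(i-1)nd$, only blocks counted by $B$ can nominate, so the cap is not reached before $I$. The run in $I$ must halt, and it can halt only on $j$. Say that it does so in round $\tau$, and let $\tau'$ be the first multiple of $h$ with $\tau'\ge\tau$.

The lead of $j$ is at most $\theta+\sigma_0$ before round $\tau$. It is therefore at most $\theta+\sigma_0+h\le\theta+d/2$ through round $\tau'$. It reaches $\theta+d$ at a later round $t^\star\in I$, and $a'$ plays $j$ on $(\tau',t^\star]$. Thus $\sum x_t\ge d/2$ over this interval.

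At most $S$ blocks are successful, and their intervals are disjoint. Summing over the tall blocks,
\[
\E[\gain(a,a')]\ \ge\ \frac B2\cdot\frac1{n^6}\cdot\frac s{4B}\cdot\frac1{64}\cdot\frac d2\ =\ \frac{sd}{2^{10}n^6}\ \ge\ \frac{\rho}{2^{14}n^{10}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
By induction, $\Pr[p_b=1\mid\pi]=\pi_b$. All $Z_b$ have the same law, so $\E p_b=\phi(v_b)$ for the single function $\phi(v)=\E F(v+Z_1)$. Therefore
\[
\E L(e)=L(a)-\sum_b\phi(v_b)X_b .
\]
The function $\phi$ is nondecreasing and $\frac1{2W}$-Lipschitz. It is at least $1-\beta$ on $[2W,\infty)$ and at most $\beta$ on $(-\infty,-2W]$.

Let $\Psi(y)=\int_0^y\phi$, and let $o_t=y_{t-1}+x_t-y_t$ be the amount clipped in round $t$. Over any interval, $\sum x_t\le8W+\sum o_t^+$. Hence
\begin{equation}\label{eq:gain}
\gain(a,a')\le8SW+\sum_to_t^+ .
\end{equation}
Fix a batch $b$, and write $y=y_{t_{b-1}}$ and $\bar y=y_{t_b}$. We claim that
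\begin{equation}\label{eq:step}
\phi(v_b)X_b\ \ge\ \Psi(\bar y)-\Psi(y)+\sum_{t\in I_b}o_t^+-\frac{(X_b-m_b)^2}{4W}\one\{b\text{ interior}\}-2\beta|I_b| .
\end{equation}
There are three cases.
\begin{itemize}
\item The batch is interior. Then nothing is clipped and $\bar y=y+X_b$. Smoothness gives $\Psi(\bar y)\le\Psi(v_b)+\phi(v_b)(X_b-m_b)+(X_b-m_b)^2/(4W)$. Convexity gives $\Psi(v_b)\le\Psi(y)+\phi(v_b)m_b$. Adding these proves \eqref{eq:step}.
\item The walk visits $4W$. Then $y$, $v_b$ and the walk throughout the batch are all at least $2W$. So $X_b=\bar y-y+\sum_{t\in I_b}o_t^+$. Moreover $\phi(v_b)X_b\ge X_b-\beta|I_b|$ and $\Psi(\bar y)-\Psi(y)\le\bar y-y+\beta|I_b|$.
\item The walk visits $-4W$. Then these values are all at most $-2W$. So every $o_t^+$ vanishes, and both $|\phi(v_b)X_b|$ and $|\Psi(\bar y)-\Psi(y)|$ are at most $\beta|I_b|$.
\end{itemize}
Sum \eqref{eq:step} over the batches. Using $\Psi(0)=0$, $\Psi\ge-4W$ on $[-4W,4W]$, $2\beta T\le1$ and \eqref{eq:gain}, we obtain the loss bound.

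For the changes of $p_b$, condition on noise with all $|Z_b|\le\sigma_0$, an event of probability at least $1-T\beta$. Consecutive releases then differ by at most $5\sigma$. The expected number of changes is $\sum_{b>1}|\pi_b-\pi_{b-1}|\le\nu:=5M\sigma/(2W)$.

From any state at any step, the expected number of later changes is at most $1+\nu$. To see this, run an independent unconditioned copy of the chain, and let the two move together once they agree. In each step only one of the two states can move, so the first change of either chain makes them agree.

By Markov's inequality and the strong Markov property, each further $\lceil2+2\nu\rceil$ changes occur with probability at most $1/2$. The number of changes is therefore $O((1+\nu)\log(1/\beta))$, except with probability $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The difference $y_t-y'_t$ is zero before the changed round, and at most $2$ in absolute value at that round. Afterwards both walks are updated by the same nondecreasing $1$-Lipschitz maps. So the difference never changes sign and its absolute value never grows.
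\end{proof}

\section{Discussion}

The regret guarantee of~\cite{ARS25} can be kept with $\tO(\sqrt{S\Gamma})$ switches up to $\Gamma\approx S+\eps^2T$ shifts, and beyond that point the number of switches must jump. Two questions remain.

\vspace{5pt}
\noindent\textbf{The width of the threshold.} Our bounds match only up to polylogarithmic factors, and the exponents in the upper bounds are large. We do not know whether the jump takes place within a constant-factor range of $\Gamma$.

\vspace{5pt}
\noindent\textbf{Unknown parameters and high probability.} Our algorithms are given $S$ and $\Gamma$, whereas the stochastic algorithm of~\cite{ARS25} needs neither. Our budgets hold on every run, but our regret bounds hold only in expectation. It would be interesting to know whether \eqref{eq:rate} survives when either limitation is removed.

\end{document}
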